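# Noise, Approximation Error and the Optimal Number of Labels in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential algorithm of active learning is constructed for an arbitrary VC-class and an arbitrary distribution of the data. The number of labels it requests is bounded in terms of the distribution of the noise and the approximation error of the class, neither of which is known to the algorithm. The bound contains no disagreement coefficient. It is matched, up to a numerical constant, by a lower bound for unions of intervals and for halfspaces. Applications to misspecified models under low noise assumptions and to regression with convex losses are given.

**Keywords:** active learning, excess risk, approximation error, low noise assumptions, ballot theorem, minimax bounds

## 1. Introduction

Let $(X,Y)$ be a random pair in $S\times\{-1,1\}$ with unknown distribution $P$. Denote by $\Pi$ the distribution of $X$ and put $\eta(x):=\mathbb E(Y|X=x)$. Writing $\Pi f$ for $\int f\,d\Pi$, the **risk** of a classifier $g:S\mapsto\{-1,1\}$ is
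$$R(g):=\mathbb P\{Y\ne g(X)\}=\tfrac12\bigl(1-\Pi(g\eta)\bigr).$$
It is minimized by the Bayes classifier $g_*=\operatorname{sign}\eta$. Given a class $\mathcal G$ of VC-dimension $V\ge1$, define the **excess risk** and the **approximation error** by
$$\mathcal E(g):=R(g)-\inf_{\mathcal G}R,\qquad a:=\inf_{\mathcal G}R-R(g_*).$$

In **active learning**, the design points of an infinite i.i.d. sample from $P$ are observed for free, and a label is revealed only on request. A **sequential** algorithm receives $\delta$ and $\alpha$, decides by itself when to stop, and returns a classifier $\hat g$, not necessarily in $\mathcal G$. It must satisfy $\mathcal E(\hat g)\le\delta$ with probability at least $1-\alpha$. We want to know how small the number $\nu(\delta)$ of requested labels can be.

Castro and Nowak (2008) showed that the answer depends on the behavior of $\eta$ near zero. Hanneke (2011) and Koltchinskii (2010) obtained general methods that adapt to this behavior, building on Balcan, Beygelzimer and Langford (2009) and Dasgupta, Hsu and Monteleoni (2007). Suppose that the classifiers with excess risk at most $\delta$ differ from $g_*$ on sets of measure at most $r$. Passive learning then takes about $Vr/\delta^2$ examples. Koltchinskii's algorithm pays only for the examples at which such classifiers disagree, which gives roughly $\tau Vr^2/\delta^2$ labels. Here $\tau$ is the **capacity function**, or disagreement coefficient. It can be of order $1/r$, and then nothing is gained. Zhang and Chaudhuri (2014) and Katz-Samuels, Zhang, Jain and Jamieson (2021) replaced $\tau$ by smaller geometric quantities.

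The factor $\tau$ has been removed in two situations. Hanneke and Yang (2015) did so, up to logarithmic factors, for known noise classes in high noise regimes. They assume that $g_*\in\mathcal G$, so that $a=0$. Hanneke (2025) allows any distribution. His bound is $(V+\log(1/\alpha))\beta^2/\delta^2$, where $\beta:=\inf_{\mathcal G}R$, plus a term that is at most $V/\delta$ up to logarithmic factors. However, $\beta$ includes the Bayes risk, so it is of constant order when the labels are noisy. Neither result describes what happens when the labels are noisy and the model is only approximately correct.

The present paper treats noise and approximation error together. Define
$$F(t):=\Pi(t-|\eta|)_+,\qquad H(t):=\Pi\frac1{|\eta|+t},$$
$$\Gamma(\delta):=\inf_{0<t\le1}\biggl[\Bigl(\frac{a+F(t)}{t\delta}\Bigr)^2+\frac{H(t)}\delta\biggr].\tag{1}$$
We construct a single algorithm such that, for every $P$, with probability at least $1-\alpha$,
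$$\mathcal E(\hat g)\le\delta\quad\text{and}\quad \nu(\delta)\le C\bigl(V+\log(1/\alpha)\bigr)\Gamma(\delta),\tag{2}$$
where $C$ is a numerical constant (Theorem 8). We also prove a matching minimax lower bound for every prescribed approximation error and every prescribed distribution of $|\eta|$ on $[0,1/2]$ (Theorem 9).

If $\mathcal E(g)\le\delta$, then $t\,\Pi\{g\ne g_*\}\le a+\delta+F(t)$. The first term of (1) is therefore essentially $r^2/\delta^2$, with no factor $\tau$. The second term is the cost of searching the whole space for small regions of error. Under Tsybakov's assumption with exponent $\kappa\ne2$, the optimal number of labels is of order
$$\bigl(V+\log(1/\alpha)\bigr)\biggl[\frac{(a+\delta)^{2/\kappa}}{\delta^2}+\frac1\delta\biggr].$$
For a concrete comparison, let $|\eta|\equiv1/2$ and $a=\sqrt\delta$. Passive learning needs $V\delta^{-3/2}$ examples in the worst case, and we know of no better earlier bound for active learning that holds for all VC-classes and all $\Pi$. Bound (2) gives $V/\delta$. It also removes the logarithmic losses from the results of Hanneke and Yang and of Hanneke, in their worst case over classes of dimension $V$. For recent work on optimal bounds in passive learning, see Mathiasen, Qian and Zhivotovskiy (2026) and Hanneke, Wang and Xu (2026).

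Our algorithm repeatedly improves a current classifier $f$. At a random design point it counts votes against $f$, with a small handicap, for as long as they are in the lead. The points where the lead survives are those where $f$ is wrong or the noise is high. They are used to build an active set of measure of order $r$, outside of which the best classifier in $\mathcal G$ has almost no advantage over $f$. The empirical risk is then minimized on this set.

Several ingredients have earlier sources. Repeated label requests go back to Kääriäinen (2006), and their simulation by a fine partition is due to Hanneke and Yang (2015). Random walks that abandon unpromising coins early were used by Lee and Valiant (2021). The idea of isolating a small difficult region and returning a spliced classifier is due to Hanneke (2025), although our construction of the region is different.

The bound (2) is optimal among bounds that depend on $\mathcal G$ only through $V$ and $a$. It is always at least of order $V/\delta$, so it does not contain the exponential rates available when $\tau$ is bounded. We make no attempt to economize on unlabeled data or on computation.

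Section 2 constructs active sets in an abstract setting. Section 3 contains the learning algorithm and the proof of (2), and Section 4 the lower bound. Section 5 deals with low noise assumptions and with convex losses. Koltchinskii (2010) asked whether the analysis of active learning extends beyond classification, and our last corollary gives such an extension.

## 2. Active Sets: An Abstract Covering Problem

Throughout, $C$ denotes numerical constants that may change from line to line, and $x\lesssim y$ means $x\le Cy$. The usual measurability conditions on $\mathcal G$ are assumed. The confidence parameter $s$ is always at least $1$.

We use three standard facts. First, let $Z_1,\dots,Z_k\in[0,1]$ be adapted to a filtration, with conditional means $m_1,\dots,m_k$. Then each of the inequalities
$$\sum Z_i\le2\sum m_i+s,\qquad \sum m_i\le2\sum Z_i+2s\tag{3}$$
holds with probability at least $1-e^{-s}$. Indeed, $\exp\sum(Z_i-2m_i)$ and $\exp\sum(m_i/2-Z_i)$ are supermartingales.

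Second, with probability at least $1-e^{-s}$, a sample of $C(V+s)$ independent points meets every set of probability greater than $1/8$ in a given class of VC-dimension at most $V$. This is the $\varepsilon$-net theorem (Blumer, Ehrenfeucht, Haussler and Warmuth (1989)).

Third, with the same probability, an empirical risk minimizer based on $n$ examples has excess risk at most $C\sqrt{(V+s)/n}$ (see Boucheron, Bousquet and Lugosi (2005)).

In this section $S$ is finite and $\mathcal C$ is a class of subsets of $S$ of VC-dimension at most $V$. There are two measures on $S$: a known measure $\sigma$ with $\sigma(S)\le1/2$ and an unknown measure $\mu$ with $\mu(S)\le1$. A **trial** returns the point $x$ with probability $\mu\{x\}$, and returns a blank with the remaining probability. All functions vanish at the blank. For a known function $w:S\mapsto[0,1]$, a trial for the measure $w\mu$ is obtained by random thinning.

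We look for a weight $w$ such that $w\mu$ is not much larger than $w\sigma$ on a fixed but unknown set $A\in\mathcal C$, while $\sigma(1-w)$ is of the order of $\mu(S)$. The function $1-w$ will serve as a fractional active set.

The first step combines a finite cover built from traces on a sample (compare Hopkins, Kane, Lovett and Mahajan (2022)) with multiplicative weights of the kind used for specialists by Freund, Schapire, Singer and Warmuth (1997). Its parameters are an integer $k\ge1$ and a number $L\ge e$.

**Algorithm 1**

> make $k$ trials and let $Z$ be the set of returned points;
> form $\mathcal B\subset\mathcal C$ by choosing, for each trace of $\mathcal C$ on $Z$, a set of smallest $\sigma$-measure with this trace;
> $W_0(B):=1/|\mathcal B|$ for $B\in\mathcal B$;
> **for** $i=1,\dots,k$,
> $\quad q_i:=\sum_BW_{i-1}(B)I_B$; $\ d_i:=q_i/(1+q_i)$;
> $\quad X_i:=$ the outcome of a new trial;
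> $\quad z_i(B):=(1-d_i(X_i))I_B(X_i)$; $\ y_i(B):=\int_B(1-d_i)\,d\sigma$;
> $\quad W_i(B):=W_{i-1}(B)\,L^{z_i(B)}(1-y_i(B))$;
> **end**
> $d:=k^{-1}\sum_{i=1}^kd_i$.

**Lemma 1** *Let $N:=V+s$ and $\Delta:=1+\log(1+k\mu(S)/N)$. For every fixed $A\in\mathcal C$, with probability at least $1-5e^{-s}$,*
$$\int_A(1-d)\,d\mu\le\frac18\mu(A)+4\sigma(A)+\frac{CN}k\Bigl(1+\frac\Delta{\log L}\Bigr)\tag{4}$$
*and*
$$\sigma(d)\le2L\mu(d)+\frac{2Ls}k.\tag{5}$$

**Proof** We use (3) four times and the $\varepsilon$-net theorem once. By (3), $|Z|\le2k\mu(S)+s$. Sauer's lemma then gives
$$\log|\mathcal B|\le N\log\bigl(e(|Z|+N)/N\bigr)\lesssim N\Delta.$$

Let $B_0\in\mathcal B$ have the same trace as $A$. Then $\sigma(B_0)\le\sigma(A)$. We claim that, for a large enough $C$,
$$\mu(A\setminus B_0)\le\mu(A)/8+CN/k.\tag{6}$$
This is trivial if $k\mu(A)\le CN$. Otherwise, by (3), at least $CN/2-s$ of the first $k$ trials return points of $A$. Given their number, these points are i.i.d. with distribution $\mu(\cdot|A)$. None of them lies in $A\setminus B_0$. The $\varepsilon$-net theorem for the class $\{A\setminus A':A'\in\mathcal C\}$ proves (6).

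Now condition on the first $k$ trials and put $\mathbf W_i:=\sum_BW_i(B)$. For $y,z\in[0,1]$ we have $L^z(1-y)\le1+Lz-y$. Since $q_i(1-d_i)=d_i$, it follows that
$$\mathbf W_i\le\mathbf W_{i-1}+Ld_i(X_i)-\sigma(d_i).$$
Summing over $i$ and using (3), we get
$$\mathbf W_k+k\sigma(d)\le1+L\bigl(2k\mu(d)+s\bigr).$$
This proves (5). It also shows that $\log\mathbf W_k\le\log L+CN\Delta$.

Next, $W_k(B_0)\le\mathbf W_k$, and $-\log(1-y_i(B_0))\le2y_i(B_0)\le2\sigma(A)$. Hence
$$\log L\sum_iz_i(B_0)\le\log|\mathcal B|+\log\mathbf W_k+2k\sigma(A).$$
By (3), $k\int_{B_0}(1-d)\,d\mu\le2\sum_iz_i(B_0)+2s$. Together with (6) and $\log L\ge1$, these bounds yield (4). ■

The right-hand side of (4) involves the whole of $A$, whereas we need only the part of $A$ that is not active. This is achieved by iterating and averaging. Let $\delta\in(0,1]$ and $K\ge1$. Put $\rho:=1+\log K/\log L$, and let $J$ be the smallest positive integer with $4^J\delta\ge\min(1,K\delta)$.

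**Algorithm 2**

> $w_J:=1$;
> **for** $j=J,J-1,\dots,1$,
> $\quad k_j:=\lceil\rho(V+s+j)/(2^j\delta)\rceil$;
> $\quad d^{(j)}:=$ the output of Algorithm 1 for $w_j\mu$ and $w_j\sigma$, with parameters $k_j,L$;
> $\quad w_{j-1}:=w_j(1-d^{(j)})$;
> **end**
> $w:=\sum_{j=0}^J4^{-j}w_j\big/\sum_{j=0}^J4^{-j}$.

**Theorem 2** *Suppose that $\mu(S)\le K\delta$. Algorithm 2 makes a nonrandom number of trials, at most $C\rho(V+s)/\delta$. For every fixed $A\in\mathcal C$, with probability at least $1-5e^{-s}$,*
$$\int_Aw\,d\mu\le32\int_Aw\,d\sigma+C\delta\qquad\text{and}\qquad\sigma(1-w)\le CLK\delta.$$

**Proof** The number of trials is $2\sum k_j\lesssim\rho(V+s)/\delta+J$, and $J\lesssim1/\delta$.

At step $j$, apply Lemma 1 conditionally on the earlier steps, with $s+j$ in place of $s$. The failure probabilities add up to at most $5e^{-s}$. Since $k_j\mu(S)/(V+s+j)\le\rho K+1$, we have $\Delta\lesssim1+\log K$, so $1+\Delta/\log L\lesssim\rho$. Put $x_j:=\int_Aw_j\,d\mu$ and $y_j:=\int_Aw_j\,d\sigma$. Then (4) gives
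$$x_{j-1}\le x_j/8+4y_j+C2^j\delta,\qquad 1\le j\le J.$$
Multiply by $4^{-(j-1)}$, sum over $j$, and add the inequality $4^{-J}x_J\le\delta$. The result is
$$\sum_{j=0}^J4^{-j}x_j\le\frac12\sum_{j=0}^J4^{-j}x_j+16\sum_{j=0}^J4^{-j}y_j+C\delta,$$
which implies the first claim.

For the second claim, note that $1-w\le1-w_0=\sum_{j\ge1}w_jd^{(j)}\le1$. By (5),
$$\sigma(1-w)\le2L\mu(S)+2L\sum_{j=1}^J2^j\delta\lesssim LK\delta,$$
because $2^J\le2\sqrt K$. ■

A large $L$ removes the factor $\log K$ from the number of trials, but it enlarges the active set. We will use the theorem twice: first with a large $L$, and then with $L=e$ inside the resulting set.

## 3. Sequential Learning without Disagreement Sets

We begin with two properties of $\Gamma$. It is clear from (1) that
$$\lambda\Gamma(\lambda\delta)\le\Gamma(\delta)\le\lambda^2\Gamma(\lambda\delta),\qquad\lambda\ge1.\tag{7}$$

**Lemma 3** *For every $\delta\in(0,1]$ there exists $t_0\in(0,1]$ such that*
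$$\Bigl(\frac{a+\delta+F(t_0)}{t_0\delta}\Bigr)^2+\frac{H(t_0)}\delta\lesssim\Gamma(\delta).$$

**Proof** Take $t$ at which the expression in (1) is at most $2\Gamma(\delta)$. If $F(t)\ge\delta$, put $t_0:=t$. Otherwise increase $t$ until $F(t)=\delta$ or $t=1$, and call the result $t_0$. This increases neither $a/t$ nor $H(t)$, and $(\delta+F(t_0))/(t_0\delta)\le2/t_0$. It remains to check that $t_0^{-2}\le2H(t_0)/\delta$. If $F(t_0)=\delta$, this follows from the inequality $F(t)\le t^2H(t)$. If $t_0=1$, it follows from $H(1)\ge1/2$. ■

Until Theorem 8 we work in the **finite model**: $S$ is finite, $\Pi$ is known, and independent labels may be requested repeatedly at any point. Fix a classifier $f$ and numbers $\delta,t\in(0,1]$.

At a point $x$, generate independent random signs as follows. With probability $1/2$, request a label $Y$ and take the sign $-f(x)Y$. Otherwise take an artificial random sign with mean $t$. The partial sums $U_m$ of these signs form a random walk with drift
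$$v(x):=\tfrac12\bigl(t-f(x)\eta(x)\bigr).$$
Let $T:=\inf\{m\ge1:U_m\le0\}$.

**Lemma 4** *For all $m\ge1$, with $v=v(x)$,*
$$v_+\le\mathbb P_x\{T>m\}\le v_++2m^{-1/2}e^{-mv^2/2}.$$

**Proof** By the ballot theorem (Feller (1968), Chapter III), $\mathbb P_x\{T>m\,|\,U_m\}=(U_m/m)_+$. Jensen's inequality gives the lower bound. The difference $\mathbb E(U_m/m)_+-v_+$ equals $\mathbb E(U_m/m)_-$ if $v\ge0$, and $\mathbb E(U_m/m)_+$ if $v<0$. In both cases Hoeffding's inequality bounds it by $\int_0^\infty e^{-m(|v|+z)^2/2}dz$, which gives the upper bound. ■

A **pair** will mean $(t,K)$ with $t\in\{1,1/2,1/4,\dots\}$ and $K\in\{1,4,16,\dots\}$. Its horizon and its budget are
$$M:=\sqrt K/t^2,\qquad n:=K^2/t^2.$$
Put $p(x):=\mathbb P_x\{T>M\}$ and $c(x):=\mathbb E_x(T\wedge M)$. Lemma 4 gives
$$-f\eta\le2p-t.\tag{8}$$
Summing the upper bound of the lemma over $m<M$, we also get
$$c\lesssim Mv_++\min(\sqrt M,1/|v|)\le Mp+\sqrt M.\tag{9}$$

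Call a pair **admissible** if
$$\Psi(t,K):=\frac{\Pi p}{K\delta}+\frac{\Pi c}{n\delta}\le1.$$
When the horizon grows to $M'$, the function $p$ does not increase and $c$ increases by at most $M'p$. Since every pair satisfies $M/n\le1/K$, it follows that
$$\Psi(t,\lambda K)\le2\Psi(t,K)/\lambda,\qquad\lambda=1,4,16,\dots\tag{10}$$
In particular, admissible pairs exist. Let $n_*$ be the smallest budget of an admissible pair.

**Lemma 5** *If $\mathcal E(f)\le b\delta$, then $n_*\le C_b\Gamma(\delta)$, where $C_b$ depends only on $b$.*

**Proof** In this proof the constants may depend on $b$. Take $t_0$ from Lemma 3 and put $\varepsilon:=a+\delta+F(t_0)$ and $H:=H(t_0)$. Let $t$ be the power of $1/2$ in $(t_0/4,t_0/2]$. Since $\Pi(|\eta|-f\eta)=2(a+\mathcal E(f))$,
$$\Pi v_+\le\tfrac12F(t)+a+\mathcal E(f)\lesssim\varepsilon.$$
The set $S_0:=\{|\eta|\le3t_0/4\}$ has measure at most $4F(t_0)/t_0\lesssim\varepsilon/t$. Outside $S_0$ we have $|v|\ge(|\eta|+t_0)/14$, and therefore
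$$M^{-1/2}e^{-Mv^2/2}\lesssim M^{-2}|v|^{-3}\lesssim\frac{t^2}{K(|\eta|+t_0)}.$$
Using Lemma 4, (9) and $M\ge t^{-2}$, we obtain
$$\Pi p\lesssim\varepsilon+t^2H/K,\qquad\Pi c\lesssim M\varepsilon+H.$$
Consequently,
$$\Psi(t,K)\lesssim\frac\varepsilon{K\delta}+\frac H{n\delta}=\frac\varepsilon{t\delta\sqrt n}+\frac H{n\delta}\lesssim\sqrt{\frac{\Gamma(\delta)}n}+\frac{\Gamma(\delta)}n.$$
Thus $(t,K)$ is admissible once $n$ exceeds a constant multiple of $\Gamma(\delta)$. Since $t^{-2}\lesssim\Gamma(\delta)$, the smallest such $K$ has budget $n\lesssim\Gamma(\delta)$. ■

A suitable pair can be found from the data at no extra cost in order.

**Lemma 6** *There is a procedure that, with probability at least $1-Ce^{-s}$, requests at most $Csn_*$ labels and returns an admissible pair with budget at most $Cn_*$.*

**Proof** Test the pairs in the order of increasing budget. For the pair $(t,K)$, put
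$$s_K:=s+\log K,\qquad k:=\lceil s_K/(K\delta)\rceil,\qquad m:=kK\delta\ge s_K.$$
Run the walk up to time $T\wedge M$ at $k$ independent points from $\Pi$, each time recording
$$Z:=\tfrac12\Bigl(I(T>M)+\frac Kn(T\wedge M)\Bigr)\in[0,1].$$
The sum of these $k$ variables has mean $m\Psi/2$. Reject the pair as soon as the running sum exceeds $2m$, and accept it if this never happens. If $(t,K)$ is the first accepted pair, return $(t,64K)$.

A test uses at most $(2n/K)\min(2m+1,k)$ labels. Either $m\le2s_K$ or $k=1$, so this is at most $Cs_Kn/K$. The budgets are powers of $4$, and a pair is determined by $n$ and $K$. Hence all the tests with $n\le n_*$ together use at most $Csn_*$ labels.

By (3), an admissible pair with budget $n_*$ passes its test with probability at least $1-e^{-s}$. Also by (3), a pair with $\Psi>16$ passes with probability at most $e^{-m\Psi/8}\le e^{-s_K-\Psi/16}$. For such a pair, (10) shows that $(t,\lambda K)$ is admissible for some $\lambda\le8\Psi$, so that $n_*\le64\Psi^2n$. The probability that some pair with $\Psi>16$ and $n\le n_*$ is accepted is therefore at most
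$$\sum_{n\le n_*}\sum_K\frac{e^{-s}}K\exp\Bigl\{-\frac1{128}\sqrt{n_*/n}\Bigr\}\lesssim e^{-s},$$
where $n$ and $K$ run over powers of $4$. Outside these exceptional events, the first accepted pair has $n\le n_*$ and $\Psi\le16$. By (10), the returned pair is admissible. ■

We can now describe the step that improves $f$. A trial for the measure $u\,p\,\Pi$, where $u$ is a known weight, is made as follows. Draw $X$ from $\Pi$ and discard it with probability $1-u(X)$, before requesting any label. If $X$ is kept, run the walk up to time $T\wedge M$ and return $X$ if $T>M$.

**Algorithm 3**

> find $(t,K)$ by Lemma 6;
> $\mu:=p\Pi$; $\ \sigma:=t\Pi/128$; $\ \mathcal C:=\{\{g\ne f\}:g\in\mathcal G\}$;
> $w':=$ the output of Algorithm 2 for $\mu$ and $\sigma$, with $L=eK^{1/4}$;
> $w'':=$ the output of Algorithm 2 for $(1-w')\mu$ and $(1-w')\sigma$, with $L=e$;
> $w:=w'+(1-w')w''$; $\ D_u:=\{w<u\}$; $\ D:=D_{1/2}$;
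> $\mathcal G':=\{gI_{D_u}+fI_{S\setminus D_u}:g\in\mathcal G,\ 0<u\le1/2\}$;
> draw $\lceil(V+s)\Pi(D)^2/\delta^2\rceil$ labeled examples from $P(\cdot|X\in D)$;
> $f':=$ a minimizer of their empirical risk over $\mathcal G'$ (any element if $\Pi(D)=0$).

**Proposition 7** *There is a numerical constant $C_0\ge1$ such that, for every $f$, with probability at least $1-Ce^{-s}$, Algorithm 3 requests at most $C(V+s)n_*$ labels and $\mathcal E(f')\le C_0\delta$.*

**Proof** By Lemma 6 we may assume that $(t,K)$ is admissible and $n\lesssim n_*$. In particular, $\mu(S)\le K\delta$. Let $g^\circ$ minimize the risk over $\mathcal G$ and put $A:=\{g^\circ\ne f\}$. Apply Theorem 2 to both calls of Algorithm 2, the second time conditionally on $w'$. Adding the two inequalities for $A$, we get
$$\int_Awp\,d\Pi\le\frac t4\int_Aw\,d\Pi+C\delta.\tag{11}$$
Since $1-w=(1-w')(1-w'')$, we also get
$$\Pi(1-w')\lesssim K^{5/4}\delta/t,\qquad\Pi(D)\le2\Pi(1-w)\lesssim K\delta/t.\tag{12}$$

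If $u$ is uniform on $(0,1/2]$, the probability that $x\notin D_u$ is $\min(1,2w(x))$. This lies between $w(x)$ and $2w(x)$. By (11), there is therefore a value of $u$ for which
$$\int_{A\setminus D_u}(2p-t)\,d\Pi\le4\int_Awp\,d\Pi-t\int_Aw\,d\Pi\lesssim\delta.$$
Let $g'\in\mathcal G'$ equal $g^\circ$ on this $D_u$ and $f$ elsewhere. By (8),
$$R(g')-R(g^\circ)=-\int_{A\setminus D_u}f\eta\,d\Pi\lesssim\delta.$$
The sets $D_u$ are nested, so $\mathcal G'$ has at most $(m+1)(em/V)^V$ traces on $m\ge V$ points. Its VC-dimension is thus at most $CV$. Under $P(\cdot|X\in D)$, the excess risk of $f'$ in $\mathcal G'$ is then at most $C\delta/\Pi(D)$, with probability at least $1-e^{-s}$. All members of $\mathcal G'$ coincide outside $D$. Hence $R(f')\le R(g')+C\delta$, which proves the bound on $\mathcal E(f')$.

It remains to count the labels. By (12), the last step uses at most $C(V+s)n$ of them. In the first call of Algorithm 2 we have $\rho\le5$. It makes at most $C(V+s)/\delta$ trials, each of mean cost at most $\Pi c\le n\delta$. The second call makes at most $C(V+s)\log(eK)/\delta$ trials. By (9) and (12), each of them has conditional mean cost at most
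$$\Pi\bigl((1-w')c\bigr)\lesssim MK\delta+\sqrt M\,K^{5/4}\delta/t=2n\delta/\sqrt K.$$
In both calls, therefore, the conditional mean costs add up to at most $C(V+s)n$. No trial costs more than $M\le n$ labels, so (3) completes the proof. ■

We return to the general model of the Introduction, in which $\Pi$ is unknown and each example has only one label.

**Theorem 8** *Let $\mathcal G$ be a class of VC-dimension $V\ge1$, let $\delta\in(0,1]$ and $\alpha\in(0,1)$. There is a sequential algorithm, depending only on $\mathcal G,\delta,\alpha$, such that for every distribution $P$, with probability at least $1-\alpha$,*
$$\mathcal E(\hat g)\le\delta\qquad\text{and}\qquad\nu(\delta)\le C\bigl(V+\log(1/\alpha)\bigr)\Gamma(\delta).$$

**Proof** First consider the finite model. Let $\delta_j:=2^{-j}$ and let $J$ be the smallest integer with $C_0\delta_J\le\delta$. Start with any classifier $f_0$. For $j=0,\dots,J$, obtain $f_{j+1}$ from $f_j$ by Algorithm 3, with accuracy $\delta_j$ and $s_j:=\log(C/\alpha)+J-j$. Return $f_{J+1}$.

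With probability at least $1-\alpha$, the conclusions of Proposition 7 hold at all the steps. Then $\mathcal E(f_j)\le2C_0\delta_j$ for all $j$, so Lemma 5 applies with $b=2C_0$. By (7), the number of labels is at most
$$C\sum_{j=0}^J(V+s_j)\Gamma(\delta_j)\le C\,\Gamma(\delta_J)\sum_{j=0}^J(V+s_j)2^{j-J}\lesssim\bigl(V+\log(1/\alpha)\bigr)\Gamma(\delta).$$

We now reduce the general model to the finite one, using only unlabeled data. Put $\zeta:=\delta/6$. Take a sample so large that, with probability at least $1-\alpha/4$, any two members of $\mathcal G$ that agree on it differ on a set of measure at most $\zeta$. Let $\tilde{\mathcal G}\subset\mathcal G$ contain one classifier for each trace on this sample. The best member $g_0$ of $\tilde{\mathcal G}$ satisfies $\mathcal E(g_0)\le\zeta$.

Let $\tilde S$ be the finite partition generated by $\tilde{\mathcal G}$. From a second sample, compute empirical cell probabilities $\tilde\Pi$ that are within $\zeta$ of the true ones in the $\ell_1$-distance, with probability at least $1-\alpha/4$. Let $\tilde\eta$ be the average of $\eta$ over a cell. To obtain a label for a cell, request the label of the next unused example that falls in it. Conditionally on the first two samples, this is exactly the finite model for $(\tilde\Pi,\tilde\eta)$.

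Run the above algorithm in this model for the class $\tilde{\mathcal G}$, with parameters $\delta/2$ and $\alpha/2$. For classifiers that are constant on the cells, the risks in the two models differ by at most $\zeta$. Hence $\mathcal E(\hat g)\le\delta/2+3\zeta=\delta$.

Finally, we compare the function $\tilde\Gamma$ of the finite model with $\Gamma$. Let $\phi$ be convex, nonincreasing and $\lambda$-Lipschitz on $\mathbb R$. Since $g_0$ is constant on the cells, Jensen's inequality gives
$$\Pi\phi(|\tilde\eta|)\le\Pi\phi(g_0\tilde\eta)\le\Pi\phi(g_0\eta)\le\Pi\phi(|\eta|)+2\lambda(a+\zeta).$$
Apply this to $\phi(z)=(t-z)_+$, and to $\phi(z)=1/(z+t)$ continued along its tangent for $z<0$. Replacing $\Pi$ by $\tilde\Pi$, we get
$$\tilde F(t)\le F(t)+2a+3\zeta,\qquad\tilde H(t)\le H(t)+(2a+3\zeta)/t^2.$$
Also, $\tilde a\le\frac12\tilde\Pi(|\tilde\eta|-g_0\tilde\eta)\le a+2\zeta$. Take $t=t_0$ from Lemma 3 and note that $(a+\delta)/(t^2\delta)\le((a+\delta)/(t\delta))^2$. This gives $\tilde\Gamma(\delta/2)\lesssim\Gamma(\delta)$, and the result follows. ■

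## 4. Lower Bounds on the Number of Labels

Let $\Pi$ be the Lebesgue measure on $[0,1)$. Let $\mathcal G$ consist of the classifiers whose positive set is a union of at most $V$ intervals, so that its VC-dimension is $2V$. Fix a number $a\ge0$ and a random variable $\xi$ with values in $[0,1/2]$. Denote by $\mathcal P$ the family of distributions with marginal $\Pi$, approximation error at most $a$, and
$$\Pi\{|\eta|\le t\}\le\mathbb P\{\xi\le t\}\quad\text{for all }t.$$
In this section $F$, $H$ and $\Gamma$ are computed from $a$ and from $\xi$ in place of $|\eta|$. By monotonicity, the bound of Theorem 8 holds with this $\Gamma$ for every $P\in\mathcal P$.

The information arguments below are of the type used by Kääriäinen (2006), Beygelzimer, Dasgupta and Langford (2009) and Raginsky and Rakhlin (2011).

**Theorem 9** *Let $a+16\delta\le1/2$ and $\alpha\le1/8$. Suppose that for every $P\in\mathcal P$, with probability at least $1-\alpha$, an algorithm requests at most $n$ labels and returns $\hat g$ with $\mathcal E(\hat g)\le\delta$. Then*
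$$n\gtrsim\bigl(V+\log(1/\alpha)\bigr)\Gamma(\delta).$$
*This holds even if the algorithm knows $\mathcal P$ and may request labels repeatedly at arbitrary points.*

**Proof** We may assume that the algorithm never requests more than $n$ labels. We use the chain rule for the Kullback–Leibler divergence between transcripts. The divergence between two random signs with means $m,m'\in[-1/2,1/2]$ is at most $\frac43(m-m')^2$. If two laws can be tested with both errors at most $2\alpha$, their divergence is $\gtrsim\log(1/\alpha)$.

Put $\varepsilon:=a+16\delta$, and let $t$ be the largest number in $(0,1/2]$ with $F(t)\le\varepsilon$. Put $p_0:=\mathbb P\{\xi\le t\}$. Either $F(t)=\varepsilon$, or $t=1/2$ and $p_0=1$. In both cases $tp_0\ge\varepsilon$. Hence
$$\Gamma(\delta)\le\frac{4\varepsilon^2}{t^2\delta^2}+\frac{H(t)}\delta,\qquad H(t)\ge\frac{p_0}{2t}\ge\frac\varepsilon{2t^2}.$$
If $a<64\delta$, the first term is at most a constant times the second. It is therefore enough to prove the bound with $H(t)/\delta$ in place of $\Gamma(\delta)$ and, when $a\ge64\delta$, with $a^2/(t\delta)^2$.

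*The term $H(t)/\delta$.* Let $\psi$ be a nondecreasing function on $[0,1)$ distributed as $\xi\vee t$, with $\psi=t$ on $[0,p_0)$. Starting from $0$, cut off as many consecutive half-open intervals $J_1,\dots,J_N$ with $\int_{J_i}\psi=16\delta$ as possible. Put $\psi_i:=\sup_{J_i}\psi$ and $Q:=\sum_i\psi_i^{-2}$. Since $tp_0\ge16\delta$, we have $N\ge1$ and $\psi_1=t$. Moreover, $\psi\ge\psi_i$ to the right of $J_i$. Therefore
$$H(t)\le\int\frac\psi{\psi^2}\le16\delta(t^{-2}+Q)\le32\delta Q.$$
We use regression functions equal to $\psi$ on at most $V$ intervals and to $-\psi$ elsewhere. They all belong to $\mathcal P$ and have zero approximation error.

Compare $\eta=-\psi$ with the function obtained by changing its sign on $J_i$. The two excess risks of any classifier add up to at least $16\delta$, so the algorithm distinguishes these cases. Let $n_i$ be the number of requests in $J_i$. Under $\eta=-\psi$ we must have $6\psi_i^2\,\mathbb En_i\gtrsim\log(1/\alpha)$. Summing over $i$ gives $n\gtrsim Q\log(1/\alpha)$.

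Next cut each $J_i$ into intervals $J_{i1},\dots,J_{iV}$ with equal integrals of $\psi$. Independently for each $j\le V$, draw a fair bit $\omega_j$ and an index $i(j)$ with probabilities $\psi_i^{-2}/Q$. Let $\eta=\psi$ on those $J_{i(j)j}$ for which $\omega_j=1$, and $\eta=-\psi$ elsewhere. Estimate $\omega_j$ by the $\psi$-weighted majority value of $\hat g$ on $J_{i(j)j}$. Each wrong estimate contributes at least $8\delta/V$ to the excess risk. The expected fraction of wrong estimates is thus at most $1/8+\alpha\le1/4$.

Let $n_{ij}$ be the number of requests in $J_{ij}$. Fix all the parameters except $\omega_j$, and let $\mathrm{TV}_j$ be the total variation distance between the two resulting laws of the transcript. By Pinsker's inequality, $\mathrm{TV}_j^2$ is at most $3\psi_{i(j)}^2$ times the mean of $n_{i(j)j}$ under $\omega_j=0$. When $\omega_j=0$, the law of the transcript does not depend on $i(j)$. Averaging over the parameters, we get
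$$\mathbb E\,\mathrm{TV}_j^2\le\frac3Q\,\mathbb E\Bigl(\sum_in_{ij}\Bigm|\omega_j=0\Bigr)\le\frac6Q\,\mathbb E\sum_in_{ij}.$$
The expected fraction of wrong estimates is therefore at least $\frac12\bigl(1-\sqrt{6n/(VQ)}\bigr)$. Hence $n\ge VQ/24$.

*The term $a^2/(t\delta)^2$.* Let $a\ge64\delta$. Put $r:=a/t\le p_0$ and $\rho:=32\delta/a\le1/2$. Cut $[0,r)$ into $V$ equal blocks, and each block into $m$ equal cells. Given $\theta\in\{-1,0,1\}^V$, assign independent random signs to the cells, with mean $\rho\theta_j$ in block $j$. On each cell let $\eta$ be $t$ times its sign, and let $\eta=-1/2$ on $[r,1)$. Every realization belongs to $\mathcal P$: the noise condition holds because $r\le p_0$, and the risk of the constant classifier $-1$ is within $rt=a$ of the Bayes risk.

Let $\mathbb P_\theta$ be the law of the transcript, averaged over the signs. Given the past, a label requested in a cell of block $j$ has mean
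$$t\tanh\bigl(\operatorname{artanh}(\rho\theta_j)+l\bigr),$$
where $l$ is $\operatorname{artanh}t$ times the sum of the earlier labels in that cell. Changing $\theta$ changes this mean by at most $3\rho t$. Thus, for all $\theta,\theta'$,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le12n\rho^2t^2.\tag{13}$$

Now let $\theta\in\{-1,1\}^V$. Let $g_\theta\in\mathcal G$ equal $\theta_j$ on block $j$ and $-1$ on $[r,1)$, and let $\hat g_j$ be the average of $\hat g$ over block $j$. At most $n$ cells are queried. Given the transcript, the signs of the other cells keep their prior distribution. By Chebyshev's inequality, as $m\to\infty$,
$$\mathcal E(\hat g)\ge\frac12\int_0^r(g_\theta-\hat g)\eta=\frac{16\delta}V\sum_{j=1}^V(1-\theta_j\hat g_j)+o_{\mathbb P}(1).$$
For large $m$, it follows that with probability at least $1-2\alpha$ the vector $(\operatorname{sign}\hat g_j)$ is within Hamming distance $V/8$ of $\theta$.

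Comparing $\theta$ with $-\theta$ in (13), we get $n\rho^2t^2\gtrsim\log(1/\alpha)$. Under $\mathbb P_0$, with $\theta$ uniform on $\{-1,1\}^V$ and independent of the transcript, the same event has probability at most $e^{-V/4}$ by Hoeffding's inequality. The data processing inequality and (13) give $12n\rho^2t^2\ge3V/16-\log2$. Together, the two bounds show that $n\rho^2t^2\gtrsim V+\log(1/\alpha)$, as required. ■

**Remark.** The theorem remains true for any larger class. It therefore applies to halfspaces in $\mathbb R^{2V}$, with $\Pi$ carried by the moment curve. The restriction $\xi\le1/2$ is mild, since halving a variable $\xi\in[0,1]$ changes $\Gamma$ by a factor of at most $4$.

**Remark.** A passive example falls in $[0,r)$ with probability $r$, which multiplies the right-hand side of (13) by $r$. For $a\ge64\delta$, passive learning over $\mathcal P$ thus needs at least of order $(V+\log(1/\alpha))\,r/\delta^2$ examples. The corresponding term for active learning has $r^2$ in place of $r$.

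## 5. Active Learning under Low Noise Assumptions and with Convex Losses

Recall that **Massart's assumption** is $|\eta|\ge h$ for some $h\in(0,1]$. **Tsybakov's assumption** is $\Pi\{|\eta|\le t\}\le Bt^\gamma$ for all $t>0$, and its exponent is $\kappa:=(1+\gamma)/\gamma$. We do not assume that $g_*\in\mathcal G$.

**Corollary 10** *The bound of Theorem 8 holds, for the same algorithm, with $\Gamma(\delta)$ replaced by any of the following quantities.*

*(i) For every $P$, with $\beta=\inf_{\mathcal G}R$:*
$$\frac{\beta^2}{\delta^2}+\frac1\delta.$$

*(ii) Under Massart's assumption:*
$$\frac{a^2}{h^2\delta^2}+\frac1{h\delta}.$$

*(iii) Under Tsybakov's assumption, with $C$ depending on $B$ and $\gamma$:*
$$\frac{(a+\delta)^{2/\kappa}}{\delta^2}+\frac1\delta\quad\text{if }\kappa\ne2,\qquad\frac{a+\delta}{\delta^2}+\frac1\delta\log\frac4{a+\delta}\quad\text{if }\kappa=2.$$

**Proof** For (i), take $t=1$ in (1) and note that $F(1)=2R(g_*)$. For (ii), take $t=h$, so that $F(t)=0$. For (iii), we have $F(t)\le Bt^{1+\gamma}$, and integration by parts gives
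$$H(t)\le1+B\int_0^1(u+t)^{\gamma-2}du.$$
This is of order $1$ for $\gamma>1$, of order $\log(2/t)$ for $\gamma=1$, and of order $t^{\gamma-1}$ for $\gamma<1$. Take $t:=((a+\delta)/2)^{1/(1+\gamma)}$. When $\gamma<1$, the term $t^{\gamma-1}/\delta$ is of order $(a+\delta)^{2/\kappa-1}/\delta$ and is absorbed by the first term. ■

By Theorem 9 with $\xi\equiv h$, bound (ii) is optimal when $a+16\delta\le h\le1/2$. If $\mathbb P\{\xi\le t\}=(2t)^\gamma$ on $[0,1/2]$, the above estimates of $F$ and $H$ are two-sided, and minimizing in (1) gives the orders stated in (iii). So (iii) is optimal as well, including the logarithm at $\kappa=2$.

Finally, consider an arbitrary response $Y$ and a bounded loss $\ell(y,u)$ that is convex and $1$-Lipschitz in $u\in[0,1]$. Denote its right derivative in $u$ by $\ell'$. Let $\mathcal F$ be a class of functions $f:S\mapsto[0,1]$ whose subgraphs $\{(x,u):u<f(x)\}$ have VC-dimension $V$. Put
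$$\eta_\ell(x,u):=-\mathbb E\bigl(\ell'(Y,u)\,|\,X=x\bigr).$$
Define $\Gamma_\ell$ by (1), using $\eta_\ell$, the product of $\Pi$ with the Lebesgue measure on $[0,1]$, and the approximation error of $\mathcal F$ for the loss $\ell$. The reduction below follows the one used for quantiles by Langford, Oliveira and Zadrozny (2006).

**Corollary 11** *There is a sequential algorithm that, for every distribution and with probability at least $1-\alpha$, requests at most $C(V+\log(1/\alpha))\Gamma_\ell(\delta)$ responses and returns $\hat f$ with*
$$\mathbb E\ell(Y,\hat f(X))\le\inf_{f\in\mathcal F}\mathbb E\ell(Y,f(X))+\delta.$$

**Proof** Attach an independent uniform variable $U\in[0,1]$ to each design point. Take as the label of $(X,U)$ a random sign with mean $-\ell'(Y,U)$. This defines a classification problem with regression function $\eta_\ell$. For a classifier $g$, let $f_g(x)$ be the Lebesgue measure of $\{u:g(x,u)=1\}$. Since $\ell'$ is nondecreasing in $u$,
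$$R(g)-R(-1)=\mathbb E\int_{\{u:\,g(X,u)=1\}}\ell'(Y,u)\,du\ \ge\ \mathbb E\ell(Y,f_g(X))-\mathbb E\ell(Y,0),$$
with equality when $\{g=1\}$ is a subgraph. Hence the approximation errors of the two problems coincide, and the excess risk of $f_g$ is at most that of $g$. Apply Theorem 8 to the class of subgraphs and put $\hat f:=f_{\hat g}$. ■

**Remark.** The gain over passive learning can be polynomial in this setting too. Let $\ell(y,u)=|y-u|$ with $Y\in[0,1]$. Suppose that the conditional law of $Y$ dominates $\varphi(x)$ times the Lebesgue measure, where $\Pi(1/\varphi)\le2$. Then $\eta_\ell$ satisfies Tsybakov's assumption with $B=2$ and $\gamma=1$. If the conditional median belongs to $\mathcal F$, then $C(V+\log(1/\alpha))\delta^{-1}\log(4/\delta)$ responses suffice.

Passive learning may need of order $\delta^{-3/2}$ examples under the same assumptions. Let $\delta$ be small and $q:=5\sqrt\delta$. Let $Y$ be uniform except at one design point of mass $q$. At that point, let its law be $q$ times the Lebesgue measure plus atoms of sizes $(1-q)/2\pm q/4$ at $0$ and $(1-q)/2\mp q/4$ at $1$. The two choices of sign give medians $1/4$ and $3/4$. The two excess risks of any predictor add up to at least $q^2/8>2\delta$, while the Kullback–Leibler divergence per example is of order $q^3$.
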